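# SHARP CONDITION FOR FINDING A COMMON POINT OF INFINITELY MANY CONVEX SETS BY GROWING CYCLES OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study projections onto countably many closed convex sets with a common point in an infinite-dimensional real Hilbert space. The first $n$ sets are swept $r_n$ times before the next set is added, and $N_n=r_1+\cdots+r_n$. We prove that Dykstra's algorithm converges strongly to the nearest common point, for all sets and starting points, if and only if $\sum n^{-2}\log N_n=\infty$. If the series is finite, the algorithm can converge strongly to another common point. When $N_{n+1}/N_n$ is bounded, the same condition is necessary and sufficient for $x_{n+1}=(P_1\cdots P_n)^{r_n}x_n$ to converge strongly for all closed subspaces, and also for all hyperplanes. In particular, $x_{n+1}=P_1\cdots P_nx_n$ can diverge in norm for hyperplanes.

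2020 *Mathematics Subject Classification.* Primary 47J25, 41A65, 90C25.

*Key words and phrases.* Convex feasibility problem, Dykstra's algorithm, Halperin's theorem, Kaczmarz method.

## 1. Introduction

Suppose that closed convex subsets $C_1,C_2,\dots$ of a real Hilbert space $H$ have a nonempty intersection $C$, and let $P_i$ be the metric projection onto $C_i$. A natural way to look for a point of $C$ is to cycle through the first $n$ sets and let $n$ grow. Kohsaka and Takahashi [12] used the products $P_1P_2\cdots P_n$ in this way, following each product by a hybrid step, that is, a projection of the starting point $x$ onto two half-spaces. They obtained strong convergence to $P_Cx$. Their theorem holds for generalized projections [1] in uniformly convex Banach spaces with uniformly Gâteaux differentiable norms.

For finitely many sets in $H$, it is well understood when such a step is needed. Cyclic projections converge strongly for subspaces (Halperin [7]) and for symmetric convex sets (Bruck and Reich [4]), but not for general convex sets (Hundal [9]). Dykstra's algorithm, which coincides with cyclic projections for subspaces, always converges strongly to $P_Cx$ (Boyle and Dykstra [3]). On the other hand, an order of projections adapted to the sets can produce divergence for three subspaces; see Kopecká and Müller [13] and Kopecká and Paszkiewicz [14].

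For infinitely many sets, several sufficient conditions are known. Hundal and Deutsch [10] extended Dykstra's algorithm to infinite families and noncyclic orders. Sakai [16] asked for an extension of his form of Halperin's theorem to countably many subspaces. Recently, Eskandari and Moslehian [5, 6] proved weak convergence for certain orders, and strong convergence under additional angle or positivity assumptions. Ando, Miyamoto and Ozawa [2] proved strong convergence of the products of a decreasing sequence of positive contractions. For subspaces, their theorem applies to the palindromes $P_1\cdots P_n\cdots P_1$, but not to $P_1\cdots P_n$.

In this paper, motivated by [12], we fix positive integers $r_1,r_2,\dots$ and consider $x_1=x\in H$ and

$$x_{n+1}=(P_1P_2\cdots P_n)^{r_n}x_n\qquad(n=1,2,\dots),\tag{1}$$

together with Dykstra's algorithm in the same order. Put $N_n=r_1+\cdots+r_n$. The decisive condition is

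$$\sum_{n=1}^\infty\frac{\log N_n}{n^2}=\infty.\tag{2}$$

For infinite-dimensional $H$, we prove the following.

- Dykstra's algorithm converges strongly to $P_Cx$ for all $\{C_i\}$ and $x$ if and only if (2) holds. Whenever (2) fails, it can converge strongly to a point of $C$ other than $P_Cx$.
- If $N_{n+1}/N_n$ is bounded, then (1) converges strongly for all $x$ and all symmetric convex sets, or all subspaces, or all hyperplanes, if and only if (2) holds. For subspaces and hyperplanes, the assumption on $N_{n+1}/N_n$ cannot simply be omitted.

For example, $r_n=\lceil e^{n/\log(n+1)}\rceil$ is sufficient for both methods, while $r_n=\lceil e^{n/\log^2(n+1)}\rceil$ is sufficient for neither. The case $r_n=1$ shows that the hybrid step of [12] cannot be removed even for hyperplanes.

The sufficiency proofs adapt the arguments of Boyle and Dykstra [3] and Jones [11]; compare [10] and the series condition of Temlyakov [17] for greedy algorithms. The main contribution is the two converse theorems. In them the order is prescribed, and every set, once introduced, is visited in every later sweep. We end with an application to infinite systems of linear equations.

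## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, the sets $C_i$ are closed and convex, and $C=\bigcap_iC_i\ne\emptyset$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A *hyperplane* is a closed subspace of codimension one, and a *contraction* is a linear operator of norm at most one. The projection onto a nonempty closed convex set $K$ satisfies $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$. If $K$ is a cone, this gives

$$\langle x,P_Kx\rangle=\|P_Kx\|^2,\qquad \langle x,y\rangle\le\langle P_Kx,y\rangle\quad(y\in K).\tag{3}$$

*Stage* $n$ consists of $r_n$ *sweeps*, and each of these consists of $n$ *steps*, which visit $C_n,C_{n-1},\dots,C_1$ in turn. Sweeps and steps are numbered consecutively through all stages. Sweep $s$ belongs to stage $n(s)=\min\{n:N_n\ge s\}$. Since $1/k=\sum_{n\ge k}1/(n(n+1))$, we have

$$\sum_{i=1}^\infty\frac1{n(2^i)}=\sum_{n=1}^\infty\frac{\lfloor\log_2N_n\rfloor}{n(n+1)}.\tag{4}$$

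Let $i(t)$ be the index visited at step $t$. *Dykstra's algorithm* starts from $y_0=x$ and $q_i^0=0$ for all $i$. At step $t$, with $i=i(t)$, it sets

$$y_t=P_i(y_{t-1}+q_i^{t-1}),\qquad q_i^t=q_i^{t-1}+y_{t-1}-y_t,\tag{5}$$

and $q_k^t=q_k^{t-1}$ for $k\ne i$. Thus $x-y_t=\sum_iq_i^t$. If $C_i$ is a subspace, then $q_i^{t-1}\perp C_i$, and the step is simply $y_t=P_iy_{t-1}$.

If $C_i$ has been visited by step $t$, we denote by $p_i^t\in C_i$ the iterate produced at its latest visit. Sums involving $p_i^t$ run over these indices. We recall the basic estimate with its proof.

**Lemma 2.1** (Boyle–Dykstra [3]). *For $u\in C$, put*

$$\Phi_t=\tfrac12\|y_t-u\|^2+\sum_i\langle q_i^t,p_i^t-u\rangle.$$

*Then $\Phi_t\ge\frac12\|y_t-u\|^2$ and $\Phi_{t-1}-\Phi_t\ge\frac12\|y_{t-1}-y_t\|^2$. If all $C_i$ are cones, then $\|y_t\|$ is nonincreasing.*

*Proof.* We have $\langle q_i^t,p_i^t-y\rangle\ge0$ for $y\in C_i$, which gives the first inequality. With $i=i(t)$, (5) yields

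$$\Phi_{t-1}-\Phi_t=\tfrac12\|y_{t-1}-y_t\|^2+\langle q_i^{t-1},p_i^{t-1}-y_t\rangle,$$

where the last term is absent at a first visit. This gives the second inequality. For cones, take $u=0$ and note that $\langle q_i^t,p_i^t\rangle=0$ by (3). □

**Lemma 2.2** (Hardy–Littlewood [8]). *Let $\lambda_t\ge0$ for $t\ge1$ and $\lambda_t=0$ for $t\le0$. Put $\lambda_t^*=\sup_{k\ge1}k^{-1}\sum_{t-k<s\le t}\lambda_s$. Then $\sum_t(\lambda_t^*)^2\le4\sum_t\lambda_t^2$.*

Let $R(\omega)$ be the rotation of $\mathbb R^2$ through the angle $\omega$, and put $J=R(\pi/2)$. Then $\|R(\omega)-I-\omega J\|\le\omega^2/2$. Turning a vector by many nearby projections is a familiar device; see [13, 14]. We need a version in which the planes return to their initial position. The resulting rotation is a geometric phase of the kind found by Pancharatnam [15].

**Lemma 2.3.** *Let $\{u,v,w\}$ be an orthonormal basis of a space $V$, and identify $\operatorname{span}\{u,v\}$ with $\mathbb R^2$. Let $m\in\mathbb N$ and $0<\omega\le1/m$. Then there are unit vectors $b_0,\dots,b_{3m}$ spanning $V$, with $b_0=b_{3m}=w$, such that the projections $Q_k$ onto $b_k^\perp$ satisfy*

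$$Q_{3m}\cdots Q_0=M\oplus0\quad\text{on }\mathbb R^2\oplus\mathbb Rw,\qquad\|M-I-\omega J\|\le6\omega/m.$$

*Proof.* On the unit sphere, take an equilateral triangle with vertex $w$ and angles $\alpha=(\pi+\omega)/3$. Its area is $\omega$. Its side $\theta<\pi/2$ satisfies $\cos\theta=\cos\alpha/(1-\cos\alpha)$, so

$$\frac25\theta^2\le1-\cos\theta=\frac{1-2\cos\alpha}{1-\cos\alpha}\le\frac43\omega.$$

By the Gauss–Bonnet theorem, parallel transport around the triangle, in the appropriate direction, acts on $w^\perp$ as $R(\omega)$. Divide each side into $m$ equal arcs, and let $b_0,\dots,b_{3m}$ be the successive division points.

Parallel transport from $b_{k-1}^\perp$ to $b_k^\perp$ fixes the common line of these planes and sends the unit tangent of the arc at $b_{k-1}$ to that at $b_k$. The map $Q_k$ does the same, except that it multiplies the tangent by $\cos(\theta/m)$. Hence the two maps differ by at most $\theta^2/(2m^2)$ in norm. As all the maps are contractions,

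$$\|M-R(\omega)\|\le3\theta^2/(2m)\le5\omega/m.$$

The assertion follows because $\omega^2/2\le\omega/m$. □

We call $b_0,\dots,b_{3m}$ an *$(m,\omega)$-loop* in $V$.

## 3. Strong Convergence Theorems

We first show what condition (2) provides.

**Lemma 3.1.** *Assume (2). Let $y_0\in H$ and $y_t\in C_{i(t)}$ for $t\ge1$, and suppose that $\lambda_t=\|y_t-y_{t-1}\|$ is square summable. Put*

$$S_t=\sum_{s\le t}\lambda_s,\qquad W_t=\max_i\|p_i^t-y_t\|.$$

*Then $W_t\to0$ and $S_tW_t\to0$ along a common subsequence.*

*Proof.* Let $\nu(t)$ be the stage containing step $t$. Every index visited so far was last visited in the current sweep or the preceding one. Hence $W_t\le2\nu(t)\lambda_t^*$. Also $S_t\le t\lambda_t^*$. By Lemma 2.2,

$$\sum_t\frac{S_tW_t}{t\,\nu(t)}<\infty.$$

The first $n$ stages contain at least $N_n$ steps, so

$$\sum_t\frac1{t\,\nu(t)}=\sum_n\frac1{n(n+1)}\sum_{\nu(t)\le n}\frac1t\ge\sum_n\frac{\log N_n}{n(n+1)}=\infty.$$

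Thus $\liminf S_tW_t=0$. Unless all $\lambda_t$ vanish, $S_t$ is eventually bounded away from zero. The assertion follows in either case. □

**Theorem 3.2.** *If (2) holds, then the sequence $\{y_t\}$ defined by (5) converges strongly to $P_Cx$.*

*Proof.* Apply Lemma 2.1 with $u=P_Cx$. The sequence $\{y_t\}$ is bounded and satisfies the assumptions of Lemma 3.1. By (5), $\sum_i\|q_i^t\|\le S_t$. Since $\sum_iq_i^t=x-y_t$,

$$\begin{aligned}\Phi_t&=\tfrac12\|x-u\|^2-\tfrac12\|x-y_t\|^2+\sum_i\langle q_i^t,p_i^t-y_t\rangle\\&\le\tfrac12\|x-u\|^2-\tfrac12\|x-y_t\|^2+S_tW_t.\end{aligned}$$

Take a subsequence as in Lemma 3.1 along which also $y_t\rightharpoonup v$. Then $p_i^t\rightharpoonup v$ for each $i$, so $v\in C$. Hence, along this subsequence,

$$\liminf\|x-y_t\|\ge\|x-v\|\ge\|x-u\|,$$

and $\Phi_t\to0$. Since $\Phi_t$ is nonincreasing and dominates $\frac12\|y_t-u\|^2$, the whole sequence converges to $u$. □

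**Theorem 3.3.** *If (2) holds and $C_i=-C_i$ for all $i$, then the sequence (1) converges strongly to a point of $C$. If the $C_i$ are subspaces, the limit is $P_Cx$.*

*Proof.* Put $y_0=x$, $y_t=P_{i(t)}y_{t-1}$ and $d_t=y_{t-1}-y_t$. By symmetry, $|\langle d_s,y\rangle|\le\langle d_s,y_s\rangle$ for all $y\in C_{i(s)}$. Also

$$\|y_{s-1}\|^2-\|y_s\|^2=\|d_s\|^2+2\langle d_s,y_s\rangle.$$

So $\|y_t\|$ decreases to some $L$, and Lemma 3.1 applies. For $s\le t$, taking $y=p_{i(s)}^t$ gives $|\langle d_s,y_t\rangle|\le\langle d_s,y_s\rangle+\|d_s\|W_t$. Therefore, for $k<t$,

$$\begin{aligned}\|y_k-y_t\|^2&=\|y_k\|^2-\|y_t\|^2-2\sum_{k<s\le t}\langle d_s,y_t\rangle\\&\le2(\|y_k\|^2-L^2)+2S_tW_t.\end{aligned}$$

Put $\varepsilon_k=\sqrt{2(\|y_k\|^2-L^2)}$. Letting $t\to\infty$ along the subsequence of Lemma 3.1, we get $\|y_k-y_l\|\le\varepsilon_k+\varepsilon_l$. Hence $\{y_t\}$ converges. Each $C_i$ contains infinitely many of its terms, so the limit lies in $C$. The last assertion is a case of Theorem 3.2. □

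## 4. Convergence of Dykstra's Algorithm to a Wrong Point

We now prove the converse of Theorem 3.2, with no regularity assumption on $\{r_n\}$.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, and suppose that (2) fails. Then there are a closed convex cone $C_1$, closed subspaces $C_2,C_3,\dots$ and $x\in H$ such that $P_Cx=0$, while the sequence (5) converges strongly to a nonzero point of $C$.*

*Proof.* Put

$$m_i=\lfloor n(2^i)/4\rfloor,\qquad\kappa_i=10^{-3i-1},\qquad\sigma_i=10/\kappa_i.$$

Then $m_i\le2^i$, $m_i\to\infty$ and $\kappa_i\sigma_{i+1}=10^4$. By (4), we can fix $l\ge1$ such that $m_i\ge600$ for $i\ge l$ and

$$\sum_{i\ge l}\Big(4\cdot50^{-i}+\frac{240\,\kappa_i\sigma_{i+1}}{m_i}\Big)\le\frac1{10}.\tag{6}$$

*The sets.* Take orthonormal vectors $e_0$, $v_{l-1}$ and $u_i,v_i,w_i$ $(i\ge l)$. For $i\ge l$, put $V_i=\operatorname{span}\{u_i,v_i,w_i\}$ and $e_i=(v_{i-1}+u_i)/\sqrt2$. Define

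$$C_1=\Big\{\eta e_0+\sum_{i\ge l}10^{-i}\beta_ie_i:\ 0\le\beta_i\le\eta\ \text{ for all }i\ge l\Big\}.$$

In each $V_i$, take an $(m_i,2\cdot10^{-i})$-loop, and assign its vectors $b_0,\dots,b_{3m_i}$ to the indices $3m_i+2,\dots,2$, respectively. For $k\ge2$, let $C_k$ be the orthogonal complement of the vectors assigned to $k$. Then $P_k$ acts separately on each $V_i$ and fixes every vector orthogonal to all the $V_i$.

Since the loops span the spaces $V_i$, we have $C=\{\eta e_0:\eta\ge0\}$. By (3), $P_1e_l\ne0$. Let $x$ be the positive multiple of $e_l$ with $\|P_1x\|=1$. Then $P_Cx=0$.

*The recursion.* Let $\zeta(s)$ be the vector to which $P_1$ is applied in sweep $s$, and write

$$z(s)=P_1\zeta(s)=\eta(s)e_0+\sum_{i\ge l}10^{-i}\beta_i(s)e_i.$$

By (5), $\zeta(1)=x$ and

$$\zeta(s+1)=\zeta(s)+(P_2\cdots P_{n(s+1)}-I)z(s),\tag{7}$$

where an empty product is $I$. In particular, $\zeta(s)\perp e_0$. By Lemma 2.1, $\|z(s)\|$ is nonincreasing, so $0\le\beta_i\le\eta\le\|z\|\le1$.

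Put $\alpha_i(s)=10^{-i}\langle\zeta(s),e_i\rangle$. For every $s$,

$$\beta_i=\min\{100^i\max(\alpha_i,0),\,\eta\},\qquad\|z\|^2=\sum_{i\ge l}\alpha_i\beta_i,\qquad\alpha_i\le2.\tag{8}$$

The first relation follows by minimizing the distance to $\zeta$ in the coordinate $\beta_i$. The other two follow from (3), applied with $y=e_0+10^{-i}e_i$.

Let $M_i(s)$ be the compression of $P_2\cdots P_{n(s+1)}$ to $\operatorname{span}\{u_i,v_i\}$, and put

$$D_i=\operatorname{diag}(10^{-i},10^{-i-1}),\qquad G_i(s)=\tfrac12D_i(M_i(s)-I)D_i,\qquad h_i=(\beta_i,\beta_{i+1}).$$

By (7), the sequence $\alpha(s+1)$ is obtained from $\alpha(s)$ by adding $G_i(s)h_i(s)$ to the pair $(\alpha_i,\alpha_{i+1})$, for every $i\ge l$.

The matrix $M_i(s)$ is always a contraction, so the diagonal entries of $G_i(s)$ are nonpositive. For $s\ge2^i$, the whole $i$-th loop is in use, because $3m_i+2\le n(2^i)$. By Lemma 2.3,

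$$\|G_i(s)\|\le100^{-i}\quad(s<2^i),\qquad\|G_i(s)-\kappa_iJ\|\le\frac{60\kappa_i}{m_i}\le\frac{\kappa_i}{10}\quad(s\ge2^i).\tag{9}$$

Since $\|h_i\|\le\sqrt2$ and $\alpha_i(1)=0$ for $i>l$, it follows that

$$|\alpha_i(s)|\le2\cdot50^{1-i}+2\kappa_{i-1}s\qquad(i>l).\tag{10}$$

Moreover, (3) gives $2\langle\zeta(s+1),z(s)\rangle\le\|z(s+1)\|^2+\|z(s)\|^2$. Hence

$$\|z(s)\|^2-\|z(s+1)\|^2\le\sum_{i\ge l}2\,|\langle G_i(s)h_i(s),h_i(s)\rangle|.\tag{11}$$

Since $J$ is skew-symmetric, the $i$-th term is at most $4\cdot100^{-i}$ for $s<2^i$, and at most $240\kappa_i/m_i$ for $s\ge2^i$.

*The induction.* We prove, for every $j\ge l$, that

$$\alpha_l(s),\dots,\alpha_j(s)\le0\qquad\text{for all }s\ge\sigma_j.\tag{12}$$

Assume that this holds for all smaller indices. If $\sigma_{i+1}\le s<\sigma_j$, then $i+1<j$, so $h_i(s)=0$. Summing (11) and using (6), we obtain

$$\|z(s)\|^2\ge0.9\qquad(s\le\sigma_j).\tag{13}$$

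As $\|z\|^2\le\frac{100}{99}\eta^2$, we also have $\eta(s)\ge0.9$ for these $s$.

Let $\sigma_{j-1}\le s<\sigma_j$, and note that $\sigma_{j-1}\ge2^{j+1}$. We have $\beta_i(s)=0$ for $i<j$, and (10) gives $\sum_{i\ge j+2}|\alpha_i(s)|\le0.1$. By (8) and (13), one of $\alpha_j(s),\alpha_{j+1}(s)$ is at least $0.4$. The corresponding $\beta$ equals $\eta$, so

$$\beta_j(s)+\beta_{j+1}(s)\ge0.9.$$

Consider the change of $\alpha_{j+1}-\alpha_j$ from $s$ to $s+1$. By (9), the matrix $G_j$ contributes at least $0.9\kappa_j-0.2\kappa_j$, and $G_{j+1}$ contributes at least $-2\kappa_{j+1}$. If $j>l$, the matrix $G_{j-1}$ contributes a nonnegative amount, because $\beta_{j-1}=0$ and its diagonal is nonpositive. So the change is at least $\kappa_j/2$.

Since $\sigma_j-\sigma_{j-1}\ge9/\kappa_j$, the total increase is at least $4.5$. At $s=\sigma_{j-1}$, (8) and (10) give $\alpha_{j+1}-\alpha_j\ge-2.1$. Consequently

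$$\alpha_j(\sigma_j)\le\alpha_{j+1}(\sigma_j)-2.4<0.$$

Now suppose that $\alpha_l(s),\dots,\alpha_j(s)\le0$ for some $s\ge\sigma_j$. Then $\beta_l(s)=\cdots=\beta_j(s)=0$. Thus $\alpha_i$ does not change for $i<j$, and $\alpha_j$ changes by $(G_j(s))_{12}\,\beta_{j+1}(s)$, which is nonpositive by (9). This proves (12).

*The limit.* By (8) and (12), $z(s)-\eta(s)e_0\to0$. By (13), $\|z(s)\|$ decreases to some $c>0$. Hence $z(s)\to ce_0$. The iterates between $z(s)$ and $z(s+1)$ arise from $z(s)$ by projections onto subspaces containing $e_0$, so they are no farther from $ce_0$ than $z(s)$ is. Therefore $y_t\to ce_0\ne P_Cx$. □

Theorems 3.2 and 4.1 give the following.

**Corollary 4.2.** *Let $H$ be infinite-dimensional and let $\{r_n\}$ be any sequence of positive integers. Then (5) converges strongly to $P_Cx$ for every $x$ and every sequence of closed convex sets with a common point if and only if (2) holds. The same is true with weak convergence in place of strong convergence.*

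## 5. Divergence Theorem for Hyperplanes

In the linear case we have no cone with which to stop a rotation. Instead, we use newly introduced hyperplanes to slow the rotation down without shortening the rotating vector. From time to time we replace the loop that drives the rotation by a finer one.

**Theorem 5.1.** *Let $H$ be infinite-dimensional. Suppose that $N_{n+1}/N_n$ is bounded and that (2) fails. Then for every unit vector $x$ and every $\varepsilon\in(0,1)$, there are hyperplanes $C_1,C_2,\dots$ such that $P_Cx=0$ and the sequence (1) satisfies*

$$x_n\rightharpoonup0,\qquad\|x_n\|\ge1-\varepsilon\quad(n\in\mathbb N).$$

*Proof.* We choose unit normals $a_n$ successively, and put $C_n=a_n^\perp$ and $\Pi_n=P_1\cdots P_n$.

*Step 1: Reduction to small matrices.* At stage $n$ we keep finite-dimensional subspaces $E\subset F$ with three properties: the current iterate $y$ lies in $F$; each of $a_1,\dots,a_n$ lies in $F$ or in $F^\perp$; and $\Pi_n$ vanishes on $F\ominus E$. Put

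$$z=P_Ey,\qquad I+A=P_E\Pi_n|_E.$$

Then $I+A$ is a contraction, $\|y\|\ge\|z\|$, and $P_E\Pi_ny=(I+A)z$. So one sweep replaces $z$ by $(I+A)z$. A new normal orthogonal to $F$ changes none of these data. Between stages we use three operations.

*Extension.* Let $V\perp F$ be finite-dimensional, with each existing normal in $V$ or in $V^\perp$. Suppose that $\Pi_n|_V=M\oplus0$ on $E'\oplus(V\ominus E')$. Then we may replace $F,E,A,z$ by

$$F\oplus V,\qquad E\oplus E',\qquad A\oplus(M-I),\qquad z\oplus0.$$

*Cut.* Choose $a_{n+1}\in E$, and put $E'=E\cap a_{n+1}^\perp$. The operator $\Pi_{n+1}=\Pi_nP_{n+1}$ vanishes on $F\ominus E'$ and agrees with $\Pi_n$ on $E'$. So we may replace $E,A,z$ by $E'$, $P_{E'}A|_{E'}$ and $P_{E'}z$.

*Scaling a unit vector $v\in E$, $v\perp z$, by $c\in[0,1]$.* Take a new unit vector $f$, orthogonal to all vectors chosen so far. Extend by $\mathbb Rf$, on which $\Pi_n=I$, and cut with the normal $\sqrt{1-c^2}\,v-cf$. Identify the old $E$ with the new one by the isometry that sends $v$ to $cv+\sqrt{1-c^2}f$ and fixes $E\cap v^\perp$. Then $z$ is unchanged and $A$ becomes $DAD$, where $Dv=cv$ and $D=I$ on $E\cap v^\perp$. In particular, $I+DAD$ is a contraction.

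A cut or a scaling uses one new normal, and an extension uses none.

*Step 2: Allocation of the indices.* Choose $K\ge2$ with $N_{n+1}\le KN_n$ for all $n$, and put $\Lambda=2K^2\ge8$. For $j$ with $\Lambda^j>N_2$, let $k_j$ be the least even $k$ with $N_k\ge\Lambda^j$. Then $N_{k_j}<\Lambda^{j+1}/2$. We call the stages $k_j+1,\dots,k_{j+1}$ *period* $j$. Its number of sweeps $d_j=N_{k_{j+1}}-N_{k_j}$ satisfies

$$\Lambda^j\le d_j\le\Lambda^{j+2}.\tag{14}$$

Put

$$j_p=5p+2\lceil\log_2N_{2^{p+4}}\rceil,\qquad\delta_p=\Lambda^{10}2^{-p}.$$

Then $k_{j_p}>2^{p+4}$, and $j_{p+1}-j_p$ is odd and at least $5$. Since (2) fails and $N_n$ increases, $\sum_p2^{-p}\log N_{2^p}<\infty$. So we can fix $p_0\ge2$ with

$$\sum_{p\ge p_0}2j_{p+1}\delta_p\le\varepsilon.\tag{15}$$

In particular, $\delta_p<1/2$ for $p\ge p_0$.

In $x^\perp$, take mutually orthogonal three-dimensional spaces $V_p$ $(p\ge p_0)$ and an orthonormal sequence $f_0,f_1,\dots$ orthogonal to all of them. The vectors $f_1,f_2,\dots$ are reserved for scalings. Place a $(2^p,2^{-p})$-loop in $V_p$ at even indices in $(2^{p+3},2^{p+4}]$, so that $b_0,b_1,\dots$ receive decreasing indices. This loop is complete before period $j_p$.

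The normals with the odd indices $k_j+1$, $j\ge j_{p_0}$, are chosen below, one at the start of each period. Every other normal not yet specified is $f_0$. We add $V_p$ to $F$ only at the start of period $j_p$. Thus all normals except those chosen below are orthogonal to $F$ when they are introduced, and $A$ is constant during each period.

*Step 3: The induction.* Suppose that, just before period $j_p$,

$$E=\mathbb Re,\quad\|e\|=1,\quad z\ne0,\quad A=-\gamma,\quad0\le\gamma\le2^{-p}\Lambda^{5-j_p}.\tag{16}$$

For $p=p_0$, this holds with $F=E=\mathbb Rx$, $e=z=x$ and $\gamma=0$. We shall obtain (16) for $p+1$ in such a way that each of the periods $j_p,\dots,j_{p+1}-1$ multiplies $\|z\|$ by at least $(1-\delta_p)^2$.

(a) *Attaching the new loop.* Put $\omega=\Lambda^{5-j_p}$ and $c=(2^p\omega)^{1/2}$. Since $p\ge2$, we have $\omega\le4^{-p}$ and $c^2\le2^{-p}$. Let $u,v,M$ be as in Lemma 2.3 for the loop in $V_p$.

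At the start of period $j_p$, extend by $V_p$ and scale $v$ by $c$. In the basis $e,u,v$,

$$A=(-\gamma)\oplus\big[\operatorname{diag}(1,c)\,(M-I)\operatorname{diag}(1,c)\big].$$

During this period $z$ stays on $\mathbb Re$ and is multiplied by $(1-\gamma)^{d_{j_p}}\ge1-\delta_p$.

At the start of period $j_p+1$, cut with the normal $ce-\sqrt{1-c^2}\,u$. This multiplies $\|z\|$ by $\sqrt{1-c^2}\ge1-\delta_p$. In the basis $\sqrt{1-c^2}\,e+cu,\ v$ of the new $E$,

$$A=c^2(M-I)-(1-c^2)\gamma\operatorname{diag}(1,0).$$

By Lemma 2.3 and (16),

$$\dim E=2,\qquad\|A-\omega J\|\le7\cdot2^{-p}\omega,\qquad0<\omega\le2^{-p}.\tag{17}$$

We record a consequence of (17). In any positively oriented orthonormal basis of $E$, let $D_\tau=\operatorname{diag}(1,\tau)$ with $0\le\tau\le1$. Since $D_\tau JD_\tau=\tau J$, the contractions $I+D_\tau AD_\tau$ and $R(\tau\omega)$ differ by at most $8\cdot2^{-p}\omega$. Therefore, for every positive integer $d$,

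$$\|(I+D_\tau AD_\tau)^d-R(\tau\omega d)\|\le\delta_p\qquad\text{if }\omega d\le\Lambda^9.\tag{18}$$

By (14) and (18) with $\tau=1$, the sweeps of period $j_p+1$ multiply $\|z\|$ by at least $1-\delta_p$.

(b) *Slowing the rotation.* Divide the periods $j_p+2,\dots,j_{p+1}-2$ into consecutive pairs $(j,j+1)$. There is at least one pair. Suppose that before such a pair, (17) holds with $\omega\le\Lambda^{7-j}$. This is true for the first pair, and it implies $\omega d_j\le\Lambda^9$.

If $\omega d_j\le\pi$, take $f_0$ as the normal for both periods. Otherwise, let $e',e''$ be a positively oriented orthonormal basis of $E$ with $z=\|z\|e'$. By (18), the continuous function

$$\tau\longmapsto\big\langle(I+D_\tau AD_\tau)^{d_j}e',e'\big\rangle$$

is positive at $0$ and negative at $\pi/(\omega d_j)<1$. Let $\tau$ be a zero between these points, and scale $e''$ by $\tau$ at the start of period $j$. At the end of this period, $z\perp e'$. So we can scale $e'$ by the same $\tau$ at the start of period $j+1$. Together, the two scalings replace $A$ by $\tau^2A$. We replace $\omega$ by $\tau^2\omega$.

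In both cases, (17) holds throughout period $j+1$ with

$$\omega\le\pi/d_j\le\pi\Lambda^{-j}.\tag{19}$$

This gives $\omega d_{j+1}\le\Lambda^9$, and also the bound $\omega\le\Lambda^{7-(j+2)}$ required for the next pair. Scalings do not change $\|z\|$. So by (18), each of the two periods multiplies $\|z\|$ by at least $1-\delta_p$.

(c) *Stopping the rotation.* At the start of period $j_{p+1}-1$, put $e=z/\|z\|$ and cut with a unit normal in $E$ orthogonal to $e$. Then $z$ is unchanged, $E$ becomes $\mathbb Re$, and $A$ becomes the number $-\gamma=\langle Ae,e\rangle\le0$. We have $\langle Je,e\rangle=0$. So (17), and (19) with $j=j_{p+1}-3$, give

$$\gamma\le7\pi\,2^{-p}\Lambda^{3-j_{p+1}}\le2^{-p-1}\Lambda^{5-j_{p+1}}.$$

By (14), this period multiplies $\|z\|$ by at least $1-\delta_p$. We have obtained (16) for $p+1$.

*Step 4: Conclusion.* By (15) and the monotonicity of $\|x_n\|$,

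$$\|x_n\|\ge\prod_{p\ge p_0}(1-\delta_p)^{2(j_{p+1}-j_p)}\ge1-\varepsilon\qquad(n\in\mathbb N).$$

The span of the normals contains $V_{p_0}$. By (a), it also contains $cx-\sqrt{1-c^2}\,u$, where $c>0$ and $u\in V_{p_0}$. Hence it contains $x$. Thus $P_Cx=0$ and $x_n\in C^\perp$ for all $n$.

The lengths of the individual steps are square summable, and for $n\ge i$ the point $x_{n+1}$ is reached from a point of $C_i$ in $i-1$ steps. So $\operatorname{dist}(x_n,C_i)\to0$ for each $i$. Every weak cluster point of $\{x_n\}$ therefore lies in $C\cap C^\perp=\{0\}$. □

Combining Theorems 3.3 and 5.1, we obtain a form of Halperin's theorem for countably many sets.

**Corollary 5.2.** *Let $H$ be infinite-dimensional and let $N_{n+1}/N_n$ be bounded. Then each of the following is equivalent to (2):*

(i) *the sequence (1) converges strongly for all $x$ and all nonempty closed convex sets $C_i=-C_i$;*

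(ii) *it converges strongly for all $x$ and all closed subspaces $C_i$;*

(iii) *it converges strongly for all $x$ and all hyperplanes $C_i$.*

The example also carries over to the setting of [12]. Let $X$ be a smooth, strictly convex and reflexive Banach space with duality mapping $\mathcal J$. The generalized projection of $y$ onto a nonempty closed convex set $K$ is the unique $y'\in K$ with $\langle v-y',\mathcal Jy-\mathcal Jy'\rangle\le0$ for all $v\in K$; see [1].

**Corollary 5.3.** *For $1<p<\infty$, there are hyperplanes in $X=L^p[0,1]$, with generalized projections $P_i$, and a point $x_1$ such that the sequence $x_{n+1}=P_1\cdots P_nx_n$ does not converge strongly.*

*Proof.* The closed span in $X^*$ of a sequence of independent standard Gaussian variables is isometric to a Hilbert space $H$. Let $a\in H\setminus\{0\}$ and $\mathcal Jy\in H$. Let $g$ be the point of least norm on the line $\mathcal Jy+\mathbb Ra$. Then $g$ is the orthogonal projection of $\mathcal Jy$ onto $a^\perp$ in $H$. Differentiating the squared norm of $X^*$ along the line gives $\langle\mathcal J^{-1}g,a\rangle=0$. So $\mathcal J^{-1}g$ is the generalized projection of $y$ onto $\ker a$.

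Apply Theorem 5.1 in $H$ with $r_n=1$ and $\varepsilon=1/2$. Take the hyperplanes $\ker a_i$ and $x_1=\mathcal J^{-1}x$. Then $\mathcal Jx_n\rightharpoonup0$ and $\|x_n\|\ge1/2$. Strong convergence of $\{x_n\}$ would give $\|x_n\|^2=\langle x_n,\mathcal Jx_n\rangle\to0$, a contradiction. □

Next we show that Theorem 5.1, unlike Theorem 4.1, needs some regularity of $\{r_n\}$.

**Proposition 5.4.** *If $r_n\ge N_{n-1}^{12}$ for infinitely many $n$, then (1) converges strongly to $P_Cx$ for all closed subspaces $C_i$ and all $x$. Some such sequences $\{r_n\}$ do not satisfy (2).*

*Proof.* Fix $n$, and put $\Pi=P_1\cdots P_n$. For a unit vector $u$, let $u_s=(\Pi^*)^su$ and $\ell_s=\|u_s\|^2-\|u_{s+1}\|^2$. The number $\ell_s$ is the sum of the squared lengths of the $n$ steps from $u_s$ to $u_{s+1}$. Hence

$$\|u_s-u_{s+1}\|^2\le n\ell_s,\qquad\|(I-P_i)u_s\|^2\le n\ell_s\quad(i\le n).$$

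Since $\|u_s-u_{s+1}\|$ is nonincreasing and $\sum_s\ell_s\le1$, we get $\ell_r\le2\|u_r-u_{r+1}\|\le2\sqrt{n/r}$. Taking adjoints gives $\|\Pi^r(I-P_i)\|\le(4n^3/r)^{1/4}$.

The maps $x\mapsto x_n$ are contractions fixing $C$. By density, it suffices to prove $x_n\to0$ when $x\in C_1^\perp+\cdots+C_k^\perp$ for some $k$. Each step subtracts a vector of norm at most $\|x\|$ lying in some $C_i^\perp$. Fewer than $nN_{n-1}$ steps precede stage $n$. Therefore

$$\|x_{n+1}\|=O\big(nN_{n-1}(n^3/r_n)^{1/4}\big).$$

As $n\le2N_{n-1}$ for $n\ge2$, this tends to zero along the given indices. Since $\|x_n\|$ is nonincreasing, $x_n\to0$.

For the last assertion, put $r_n=N_{n-1}^{12}$ on an infinite set of indices so sparse that $N_{n-1}\le2n$ at each of them, and put $r_n=1$ elsewhere. Then $N_n=O(n^{12})$. □

**Remark 5.5.** Corollaries 4.2 and 5.2 also hold if each sweep visits $C_1,\dots,C_n$ in increasing order. Section 3 does not use the order within a sweep. In Theorems 4.1 and 5.1, assign the vectors of each loop to increasing indices. The product in (7) becomes $P_{n(s)}\cdots P_2$, and (9) is unchanged.

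In Step 1 of Theorem 5.1, take $\Pi_n=P_n\cdots P_1$, require $\Pi_nF\subset E$ instead of $\Pi_n(F\ominus E)=\{0\}$, and put $z=\Pi_ny$ and $I+A=\Pi_n|_E$. Sweeps, extensions and cuts then act on $(E,A,z)$ by the same formulas, and still $\|y\|\ge\|z\|$. In Step 4, $x_n$ reaches $C_i$ in $i$ steps. The rest is identical.

## 6. Application to a Minimum Norm Problem

Let $a_1,a_2,\dots$ be unit vectors in $H$, and suppose that the system

$$\langle u,a_i\rangle=\rho_i\qquad(i=1,2,\dots)\tag{20}$$

has a solution. We seek its solution $u^*$ of minimum norm. The Kaczmarz step for the $i$-th equation is $T_iu=u-(\langle u,a_i\rangle-\rho_i)a_i$. If the equations arrive one at a time, our results determine how often the earlier ones must be revisited.

**Theorem 6.1.** *Let $H$ be infinite-dimensional, and let $u_1=0$ and*

$$u_{n+1}=(T_1T_2\cdots T_n)^{r_n}u_n\qquad(n=1,2,\dots).$$

*If (2) holds, then $u_n\to u^*$ for every solvable system (20). If (2) fails and $N_{n+1}/N_n$ is bounded, then for every $\varepsilon\in(0,1)$ there is a solvable system (20) with $\|u^*\|=1$ and $\|u_n-u^*\|\ge1-\varepsilon$ for all $n$.*

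*Proof.* Put $C_i=a_i^\perp$. Then $u^*$ is the unique solution in $C^\perp$, and $x_n=u_n-u^*$ is the sequence (1) with $x=-u^*$. The first assertion follows from Theorem 3.3. For the second, take $x$ and $a_i$ from Theorem 5.1, and put $\rho_i=-\langle x,a_i\rangle$. Since $x\in C^\perp$, we have $u^*=-x$, and hence $\|u_n-u^*\|=\|x_n\|\ge1-\varepsilon$. □
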